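\documentclass[final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{lem}{Lemma}

\title{An elementary proof of instability for translation invariant kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a result of Dinuzzo: if a causal translation invariant kernel is generated by a nonzero continuous function, then its Reproducing Kernel Hilbert Space (RKHS) contains an impulse response that is not integrable. We exhibit such a response, which is either one kernel section or a series of well separated sections with weights $1/n$. The same argument serves for continuous and discrete time. It needs no stability criterion, no closed graph theorem, and no Fourier analysis. Without continuity, it shows that the kernel is stable exactly when the generating function vanishes almost everywhere.
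\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Instability of translation invariant kernels}{Instability of translation invariant kernels}

\section{Introduction}

Regularization in an RKHS has become a standard way of estimating the impulse response of a linear time invariant (LTI) system \cite{Pillonetto10, Chen12}. When the system is known to be stable, one would like the space to contain only integrable functions, in which case the kernel is also called stable. Dinuzzo \cite[Lemma 8]{Dinuzzo15} showed that this requirement excludes every translation invariant kernel generated by a nonzero continuous function, and therefore many of the kernels that are popular in regression. His proof combines Fourier analysis with an operator criterion for stability due to Carmeli, De Vito and Toigo \cite{Carmeli06}. The Gaussian case had been settled in \cite{Minh10} through an explicit description of the space, while for kernels with nonnegative values the conclusion follows directly from the criterion, see e.g.\ \cite{Pillonetto16}. In discrete time, Bisiacco and Pillonetto \cite{Bisiacco20} deduced from the same criterion that stable kernels have finite trace, and recovered Dinuzzo's result as a corollary. Theirs is the simplest earlier derivation that we know of, and it is the one invoked in recent work \cite{Pillonetto26}.

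In this paper, we prove the result from the definition of stability, by writing down a function of the space that is not integrable. If the kernel sections are not integrable, there is nothing to do. If they are, we can select a sequence of sections that hardly interact with each other. In a weighted sum of these sections, the Hilbert norm behaves like the $\ell^2$ norm of the weights, whereas the $L^1$ norm behaves like their $\ell^1$ norm. Instability then comes down to the convergence of $\sum 1/n^2$ and the divergence of $\sum 1/n$.

The use of distant translates is an instance of the classical gliding hump method. It is also the idea behind H\"ormander's proof that there are no nonzero bounded translation invariant operators from $L^p$ to $L^q$ when $1 \leq q<p<\infty$ \cite{Hormander60}. In the kernel literature, increasingly separated centers are used in \cite{Bisiacco24} to study expansions of radial kernels that vanish at infinity. The series with weights $1/n$ and separated centers appears in \cite[Example 2]{Kumar25}, as an element of the Gaussian RKHS whose coefficients are not summable. Our contribution is to observe that a single condition on the centers gives both membership in the space and failure of integrability. Once the sections are integrable, this condition can be met with no assumption on sign, continuity, or point-wise decay.

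\section{Spaces of impulse responses}

We treat two kinds of \emph{time set} $\mathcal{T}$ at once. In \emph{continuous time}, $\mathcal{T}=\mathbb{R}$ with the Lebesgue measure. In \emph{discrete time}, $\mathcal{T}$ is a nonzero subgroup of $\mathbb{R}$, such as $\mathbb{Z}$, with the counting measure. Integrals are then sums, and ``almost everywhere'' means ``everywhere''. In both cases, the measure is invariant under translations and under $t \mapsto -t$, and every half-line has infinite measure.

\subsection{Reproducing kernels}

Let $K:\mathcal{T}\times\mathcal{T}\rightarrow\mathbb{R}$ be a symmetric positive semidefinite kernel. Its RKHS \cite{Aronszajn50} is the unique Hilbert space $\mathcal{H}$ of real functions on $\mathcal{T}$ that contains all the \emph{sections} $K_t = K(t,\cdot)$ and satisfies
\[
h(t) = \langle h, K_t\rangle_{\mathcal{H}}, \qquad \forall (t,h) \in \mathcal{T}\times\mathcal{H}.
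\]
\noindent It follows from this identity that $\langle K_s,K_t\rangle_{\mathcal{H}} = K(s,t)$, that convergence in $\mathcal{H}$ implies point-wise convergence, and that the sections span a dense subspace.

\subsection{Causality and stability}

An impulse response $h$ describes a causal system when it vanishes at negative times, and a BIBO (Bounded Input Bounded Output) stable system when it is integrable. Accordingly, the kernel $K$ is called \emph{stable} if
\[
\mathcal{H} \subseteq L^1(\mathcal{T}).
\]
\noindent Causality is imposed by including in the kernel the factor $H(s)H(t)$, where $H(t)=1$ for $t \geq 0$ and $H(t)=0$ for $t<0$.

\section{Translation invariant kernels}

From now on, $K$ is a symmetric positive semidefinite kernel of the form
\begin{equation}\label{EQ01}
K(s,t) = H(s)H(t)f(s-t), \qquad f:\mathcal{T}\rightarrow\mathbb{R}.
\end{equation}
\noindent By symmetry, $f$ is even. The Cauchy--Schwarz inequality for $K_0$ and $K_{|t|}$ gives $|f(t)| \leq f(0)$.

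\subsection{Instability}

The following Lemma is our main statement. Its last sentence is the result of \cite{Dinuzzo15}.

\begin{lem}\label{LEM01}
A kernel of the form (\ref{EQ01}) is stable if and only if $f=0$ almost everywhere. In particular, if $f$ is continuous or time is discrete, then $K$ is stable only when $K=0$.
\end{lem}

The proof is in the Appendix. When $f$ is integrable and does not vanish almost everywhere, it produces the unstable impulse response
\begin{equation}\label{EQ02}
h = \sum_{n=1}^{\infty}\frac{1}{n}K_{t_n},
\end{equation}
\noindent where the centers $t_1<t_2<\cdots$ are picked one at a time, so that each new section interacts very little with the previous ones.

In \cite{Dinuzzo15}, the class (\ref{EQ01}) is introduced through cosine transforms of finite measures, so that $f$ is continuous. Some such hypothesis is needed to conclude that $K=0$ in continuous time. Indeed, the indicator function of $\{0\}$ generates a nonzero positive semidefinite kernel, which is stable by Lemma \ref{LEM01}.

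\subsection{Comparison with stability tests}

The two earlier general proofs start from the criterion of \cite{Carmeli06}: a separable RKHS is contained in $L^1$ if and only if the integral operator with kernel $K$ maps $L^\infty$ into $L^1$. The direction that they need is obtained by applying the closed graph theorem to the inclusion $\mathcal{H} \subseteq L^1$ and then computing its adjoint.

In \cite{Dinuzzo15}, the operator is applied to the functions $\cos(\omega t)$. The behavior of the outputs at infinity forces the cosine transform of $f$ to vanish, and the uniqueness theorem for Fourier transforms gives $f=0$.

In \cite{Bisiacco20}, boundedness of the operator from $\ell^\infty$ to $\ell^1$ is shown to imply $\sum_t K(t,t)<+\infty$. The last step is then immediate, because $K(t,t)=f(0)$ for $t\geq 0$, so the work lies in the criterion and in the trace estimate. Moreover, the trace test is false as it stands in continuous time. Let $g$ consist of triangular spikes of height $n^2$ and base $n^{-4}$, centered at $n=1,2,\ldots$. The RKHS of $g(s)g(t)$ is spanned by the integrable function $g$, although the trace $\int g^2$ is infinite.

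The proof of Lemma \ref{LEM01} dispenses with the integral operator and with all the results just mentioned. Its only tools are the completeness of $\mathcal{H}$, the triangle inequality, and the exchange of sums and integrals of nonnegative functions.

\subsection{Other exponents}

The weights $1/n$ matter only because they belong to $\ell^2$ and not to $\ell^1$. Changing them gives a slightly stronger conclusion.

\begin{lem}\label{LEM02}
Let $K$ be of the form (\ref{EQ01}) and let $1 \leq p<2$. If $\mathcal{H}\subseteq L^p(\mathcal{T})$, then $f=0$ almost everywhere.
\end{lem}

\noindent The statement fails for $p=2$: if $\mathcal{T}=\mathbb{Z}$ and $f$ is the indicator function of $\{0\}$, then $\mathcal{H}$ is the space of causal square summable sequences.

\subsection{Illustrative example}

The following example shows why the centers have to be chosen when $f$ changes sign. Let $\mathcal{T}=\mathbb{Z}$, and let $f$ be the autocovariance of the first difference of white noise:
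\[
f(0)=2, \qquad f(\pm 1)=-1, \qquad f(t)=0 \quad \textrm{for } |t| \geq 2.
\]
\noindent With $t_n=n$, neighboring sections almost cancel, and (\ref{EQ02}) is a summable sequence:
\[
h(t) = \frac{2}{t}-\frac{1}{t-1}-\frac{1}{t+1} = -\frac{2}{t(t^2-1)}, \qquad t \geq 2.
\]
\noindent With $t_n=3n$, the sections are orthogonal and have disjoint supports, so that
\[
\|h\|_{\mathcal{H}}^2 = \sum_{n=1}^{\infty}\frac{2}{n^2}<+\infty, \qquad \sum_{t \in \mathbb{Z}}|h(t)| = \sum_{n=1}^{\infty}\frac{4}{n} = +\infty.
\]
\noindent The proof of Lemma \ref{LEM01} repeats these two computations for a general integrable $f$, with an error of at most one in each.

\section{Summary}

We have shown that a causal translation invariant kernel is unstable unless its generating function vanishes almost everywhere, in both continuous and discrete time. The proof constructs a non-integrable element of the RKHS directly from the kernel sections. With different weights, the same construction rules out inclusion in $L^p$ for $1\leq p<2$.

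\appendix

\section{Proofs}

This appendix contains the proofs of both lemmas.

\textbf{Proof of Lemma \ref{LEM01}:} Suppose that $f$ does not vanish almost everywhere. If $K_0=Hf$ is not integrable, then $K$ is unstable. We may therefore assume that the even function $f$ is integrable. Fix a window $B=\mathcal{T}\cap[-r,r]$ such that $a=\int_B|f|>0$, taking $r$ large in continuous time and $r=0$ in discrete time. The function
\[
F(t) = |f(t)| + \int_B |f(t+s)|\,ds
\]
\noindent is even, and it is integrable because $B$ has finite measure. A nonnegative integrable function takes arbitrarily small values on every half-line. Starting from any $t_1>r$ in $\mathcal{T}$, we can thus choose in turn $t_n>t_{n-1}+2r$ such that $\sum_{m<n}F(t_n-t_m)\leq 2^{-n}$. Then the windows $t_n+B$ are disjoint and contain only positive times, and the sum over all ordered pairs satisfies
\begin{equation}\label{EQ03}
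\sum_{n=1}^{\infty}\sum_{m\neq n}F(t_n-t_m) \leq 2\sum_{n=2}^{\infty}2^{-n} = 1.
\end{equation}

By (\ref{EQ03}) and the first term of $F$, for $N \geq M$ we have
\[
\bigg\|\sum_{n=M}^{N}\frac{K_{t_n}}{n}\bigg\|_{\mathcal{H}}^2 = \sum_{m,n=M}^{N}\frac{f(t_n-t_m)}{mn} \leq f(0)\sum_{n=M}^{\infty}\frac{1}{n^2}+\frac{1}{M^2},
\]
\noindent which tends to zero as $M\rightarrow\infty$. Hence the series (\ref{EQ02}) converges in $\mathcal{H}$, and so point-wise, to a measurable function $h\in\mathcal{H}$. Isolating its $n$-th term at the time $t_n+s$ gives
\[
\frac{|f(s)|}{n} \leq |h(t_n+s)| + \sum_{m\neq n}|f(t_n-t_m+s)|, \qquad \forall s \in B.
\]
\noindent Integrate over $s\in B$ and sum over $n$. By (\ref{EQ03}) and the second term of $F$,
\[
+\infty = \sum_{n=1}^{\infty}\frac{a}{n} \leq \int_{\mathcal{T}}|h(t)|\,dt + 1.
\]
\noindent Thus $h$ is not integrable, and $K$ is unstable.

Conversely, let $f=0$ almost everywhere. Each $h\in\mathcal{H}$ is the point-wise limit of a sequence of finite combinations of sections, so it vanishes almost everywhere too, and $K$ is stable. If in addition $f$ is continuous or time is discrete, then $f=0$ everywhere and $K=0$.
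\begin{flushright}
    $\Box$
\end{flushright}

\textbf{Proof of Lemma \ref{LEM02}:} Suppose that $\mathcal{H}\subseteq L^p(\mathcal{T})$ and that $f$ does not vanish almost everywhere. Since $K_0\in\mathcal{H}$, we have $f\in L^p(\mathcal{T})$. Define $B$, $a$ and $F$ as in the previous proof. By Minkowski's integral inequality, $F\in L^p(\mathcal{T})$. Finite sums of translates of $F$ therefore still take arbitrarily small values on every half-line, and we can choose centers with disjoint windows that satisfy (\ref{EQ03}).

The weights $c_n=n^{-1/p}$ are decreasing, bounded by one, and square summable. With $c_n$ in place of $1/n$, the same two estimates show that $h=\sum_n c_nK_{t_n}$ belongs to $\mathcal{H}$ and that
\[
a\,c_n \leq \int_{t_n+B}|h(t)|\,dt + \sum_{m\neq n}F(t_n-t_m), \qquad \forall n \geq 1.
\]
\noindent As a sequence in $n$, the first term on the right belongs to $\ell^p$ by H\"older's inequality, because $h \in L^p(\mathcal{T})$ and the windows are disjoint and of equal finite measure. The second term belongs to $\ell^1\subseteq\ell^p$ by (\ref{EQ03}). This contradicts $\sum_n c_n^p=+\infty$.
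\begin{flushright}
    $\Box$
\end{flushright}

\begin{thebibliography}{99}

\bibitem{Aronszajn50}
{\sc N. Aronszajn}, {\em Theory of reproducing kernels}, Trans. Amer. Math. Soc., 68 (1950), pp.~337--404.

\bibitem{Bisiacco20}
{\sc M. Bisiacco and G. Pillonetto}, {\em On the mathematical foundations of stable RKHSs}, Automatica, 118 (2020), 109038; arXiv:2005.02971.

\bibitem{Bisiacco24}
{\sc M. Bisiacco and G. Pillonetto}, {\em Gaussian kernel expansion with basis functions uniformly bounded in $\mathcal{L}_\infty$}, arXiv:2410.01394, 2024.

\bibitem{Carmeli06}
{\sc C. Carmeli, E. De Vito, and A. Toigo}, {\em Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem}, Anal. Appl., 4 (2006), pp.~377--408. For the scalar case, see Proposition 5 of arXiv:math/0504071.

\bibitem{Chen12}
{\sc T. Chen, H. Ohlsson, and L. Ljung}, {\em On the estimation of transfer functions, regularizations and Gaussian processes---revisited}, Automatica, 48 (2012), pp.~1525--1535.

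\bibitem{Dinuzzo15}
{\sc F. Dinuzzo}, {\em Kernels for linear time invariant system identification}, SIAM J. Control Optim., 53 (2015), pp.~3299--3317. Numbering refers to arXiv:1203.4930.

\bibitem{Hormander60}
{\sc L. H\"ormander}, {\em Estimates for translation invariant operators in $L^p$ spaces}, Acta Math., 104 (1960), pp.~93--140.

\bibitem{Kumar25}
{\sc A. Kumar, R. Parhi, and M. Belkin}, {\em A gap between the Gaussian RKHS and neural networks: an infinite-center asymptotic analysis}, in Proceedings of the 38th Conference on Learning Theory, PMLR 291, 2025, pp.~3463--3485; arXiv:2502.16331.

\bibitem{Minh10}
{\sc H. Q. Minh}, {\em Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory}, Constr. Approx., 32 (2010), pp.~307--338.

\bibitem{Pillonetto16}
{\sc G. Pillonetto}, {\em The interplay between system identification and machine learning}, arXiv:1612.09158, 2016.

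\bibitem{Pillonetto26}
{\sc G. Pillonetto and M. Bisiacco}, {\em Stability-compatible kernels: beyond Gaussianity for impulse response estimation}, arXiv:2611.24272, 2026.

\bibitem{Pillonetto10}
{\sc G. Pillonetto and G. De Nicolao}, {\em A new kernel-based approach for linear system identification}, Automatica, 46 (2010), pp.~81--93.

\end{thebibliography}

\end{document}
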